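# Beyond Rank Conditions: Sharp Thresholds for Off-Policy Evaluation in Smoothed, Time-Homogeneous Confounded POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) in partially observable Markov decision processes (POMDPs) whose behavior policy acts on the hidden state. The usual rank conditions require at least as many observations as hidden states. We determine the cost of OPE in the opposite regime, where the number $d$ of hidden states is large and $|\mathcal O|,|\mathcal A|\ge2$ are fixed. The environment is any time-homogeneous POMDP whose transition and emission kernels have received a Gaussian perturbation of small fixed size. The behavior policy is stationary, with action probabilities bounded below by a constant.

Let $\ell=\log d/\log(|\mathcal O||\mathcal A|)$, fix $\eta>0$, and observe $n$ episodes of length $T\ge2$. If $T\ge(2+\eta)\ell$ and $nT\ge d^{(2+\eta)\ell}$, a spectral estimator evaluates every memoryless policy with error $o(T)$. If $T\le(2-\eta)\ell$ or $nT\le d^{(2-\eta)\ell}$, every estimator has error of order $T$ with constant probability on some instance. This holds even for a constant target policy, with the emission kernel and behavior policy known. Above the horizon threshold, all history-dependent policies are evaluated simultaneously with error $d^{(1+o(1))\ell}\,T/\sqrt n$.

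## 1 Introduction

Offline data are often produced by decision makers who know more than the records show. In a confounded POMDP, the behavior policy acts on a hidden state, while the data contain only noisy observations, actions and rewards (Tennenholtz et al., 2020). OPE asks for the value of a new policy that cannot see the state.

The standard approach uses observations as proxies for the state. In the tabular case it assumes that the emission matrix has rank $|\mathcal S|$, which forces $|\mathcal O|\ge|\mathcal S|$. Kuang et al. (2025) take the whole history as the second proxy and state an error bound of order $T(|\mathcal O||\mathcal A|)^{T/2}/\sqrt n$ for history-dependent policies. They assume a lower bound on the smallest singular value of a history matrix, which they motivate by random matrix theory. They leave the minimax rate open.

This appeal to randomness suggests a broader possibility. Hidden states typically far outnumber the values of a sensor, but a window of logarithmic length has as many outcomes as there are states. In a slightly random environment, rank conditions for windows might therefore be provable. We ask three questions:

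**Q1:** *Can past and future windows replace a rich proxy, and how small are their singular values?* **Q2:** *How long must the episodes be, and how much data is needed?* **Q3:** *Is the value of one policy cheaper to learn than the entire latent dynamics?*

We answer them for time-homogeneous models with fixed $|\mathcal O|,|\mathcal A|\ge2$, a fixed smoothing level, fixed overlap, and $d\to\infty$.

- First, windows of length $\lceil\ell\rceil+2$ have full rank with high probability, with smallest singular values at least $d^{-\ell/2-O(\log\log d)}$. Binary observations suffice.
- Second, evaluating memoryless policies has a horizon threshold at $2\ell+O(\log\log d)$ and a data threshold at $d^{2\ell+O(\log\log d)}$ logged steps.
- Third, the upper bound recovers all the kernels, whereas the lower bound concerns one constant policy. In the worst case over the unperturbed instance, the two tasks therefore have the same cost to leading order in the exponent.

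The lower bound rests on a masking effect. A few frequently visited states carry the confounding. Smoothing turns the past into an instrument for those states, but the same instrument also moves all the rarely visited states. Their unknown responses conceal the confounding until windows are long enough to resolve nearly the whole state space.

## 2 Related Work

**OPE in confounded POMDPs.** Proximal methods build on Miao et al. (2018) and assume rank conditions or the existence of bridge functions (Tennenholtz et al., 2020; Shi et al., 2022; Lu et al., 2023; Bennett and Kallus, 2024; Kuang et al., 2025). The closest identification result is due to Nair and Jiang (2021). They combine multi-step pasts and futures with the eigendecomposition of Kuroki and Pearl (2014), assuming that the window matrices have full rank. We prove such rank conditions and determine their statistical price.

**OPE in unconfounded POMDPs.** Hu and Wager (2023) obtain rates under mixing, and Zhang and Jiang (2025) under coverage and revealing conditions. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for history-dependent logging. Our hard instances mix rapidly, have a memoryless logger, and are randomly perturbed.

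**Overcomplete hidden Markov models.** Huang et al. (2016) show that logarithmic windows identify generic models. Their sample bound involves a Hankel singular value whose size they leave open. Sharan et al. (2017) and Bhaskara et al. (2019) learn models with sparse transitions and random or smoothed emissions. Sharan et al. also show that parameter recovery can need superpolynomially many samples for dense chains. Zhang et al. (2026) give an exponential worst-case lower bound for kernel recovery in POMDPs. Hardness of parameter recovery does not imply hardness of estimating a policy value. Our estimator adapts the spectral methods of Mossel and Roch (2006) and Hsu et al. (2012); the contribution is the matching upper and lower analysis.

## 3 Preliminaries

**POMDP Setup.** The spaces $\mathcal S,\mathcal O,\mathcal A$ are finite and labeled from $1$, and $d=|\mathcal S|$ is known. An episode starts from $S_1\sim\nu_1$. At step $t$, the system emits $O_t\sim\mathcal T(\cdot\mid S_t)$ and an action $A_t$ is taken. It then draws a reward $R_t\in[-1,1]$ from a law determined by $(S_t,A_t)$, with mean $r(S_t,A_t)$, and moves to $S_{t+1}\sim P(\cdot\mid S_t,A_t)$. Each draw uses fresh randomness, and no kernel depends on $t$.

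**OPE under Unmeasured Confounding.** The data are $n$ independent episodes $(O_t,A_t,R_t)_{t\le T}$ with $A_t\sim\pi^b(\cdot\mid S_t)$. A target policy $\pi$ chooses $A_t$ from $O_t$ and the earlier observations and actions. It is *memoryless* if it uses only $t$ and $O_t$. Its value is $\mathcal V(\pi)=\mathbb E^\pi\sum_{t\le T}R_t$.

**Notations.** Put $m=|\mathcal O||\mathcal A|\ge4$ and $\ell=\log d/\log m$. Constants $c,C>0$ depend only on $|\mathcal O|,|\mathcal A|\ge2$ and may change between lines. Throughout, $d$ exceeds a sufficiently large such constant. Norms are Euclidean or spectral unless marked. We write $\sigma_d$ for the $d$-th singular value and $\sigma_{\min}(Y)=\min_{\|z\|=1}\|Yz\|$. The orthogonal projector onto $W^\perp$ is $\Pi_W^\perp$, and $\Pi$ projects onto vectors with zero sum. Coordinate vectors are $e_s$.

Following Spielman and Teng (2004), we perturb an arbitrary instance.

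**Assumption 1** (Smoothing). *A base instance, consisting of kernels $\bar P,\bar{\mathcal T}$, the reward laws, $\nu_1$ and $\pi^b$, is fixed first. Let $\rho\in(0,1/2]$ and $\gamma=(48\log d)^{-1/2}$. Each row $\bar p\in\mathbb R^k$ of $\bar P$ and $\bar{\mathcal T}$ is independently replaced by*
$$p=(1-\rho)\bar p+\frac\rho k(\mathbf 1+\gamma\Pi z),\qquad z\sim N(0,I_k)\text{ conditioned on }\gamma\|\Pi z\|_\infty\le\tfrac12 .$$

Each row moves by at most $\rho$ in total variation, and its entries become at least $\rho/(2k)$. Probabilities refer to both the smoothing and the data.

**Assumption 2** (Overlap). *For all $s,a$ we have $\pi^b(a\mid s)\ge\beta$, where $\rho\beta\ge d^{-1/2}$.*

Set $\Gamma=(\log d)/(\rho\beta)$. For fixed $\rho$ and $\beta$, we have $\Gamma^{C\ell}=d^{O(\log\log d)}$.

## 4 Methods

### 4.1 Identification

Let $P_a$ be the transition matrix of action $a$, and define
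$$E_o=\operatorname{diag}\mathcal T(o\mid\cdot),\qquad \Lambda_a=\operatorname{diag}\pi^b(a\mid\cdot),\qquad M_a=\Lambda_aP_a,\qquad B_{o,a}=E_oM_a .$$
For a word $w=y_1\cdots y_j$ over $\mathcal O\times\mathcal A$, put $B_w=B_{y_1}\cdots B_{y_j}$. Starting from a state law $\nu$, the log begins with $w$ with probability $\nu^\top B_w\mathbf 1$.

Let $L=\lceil\ell\rceil+2$. The *future matrix* $\mathbf F$ has columns $B_w\mathbf 1$, and the *past matrix* $\mathbf H(\nu)$ has rows $\nu^\top B_w$. Both range over the $O(d)$ words with $0\le|w|\le L$. Let $\nu_t$ be the law of $S_t$ under $\pi^b$, and let $t_0=\lfloor d/100\rfloor$.

**Theorem 1.** *Under Assumptions 1 and 2, for every base instance, with probability at least $1-Cd^{-2}$,*
$$\min\big\{\sigma_d(\mathbf F),\ \sigma_d(\mathbf H(\nu_1)),\ \sigma_d(\mathbf H(\nu_{t_0}))\big\}\ge(d\,\Gamma^C)^{-\ell/2},\tag{1}$$
$$\sigma_d(P_1)\ge d^{-C},\qquad \min_{s\ne s'}|\mathcal T(1\mid s)-\mathcal T(1\mid s')|\ge d^{-C}.\tag{2}$$

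By (1), words of length at most $2L+1$ determine the $B_y$ up to a common change of basis. This does not yet remove confounding, since dividing out $\Lambda_a$ requires the basis of hidden states. By (2), that basis is the eigenbasis of $B_{1,1}M_1^{-1}=E_1$.

### 4.2 Estimation via Window Moments

Use the starting times $I=\{1\}$ if $T<d$, and $I=\{t_0,\dots,T-2L\}$ otherwise. Let $\bar\nu$ be the average of $\nu_t$ over $I$. With $\mathbf H=\mathbf H(\bar\nu)$ and $r_a=r(\cdot,a)$, define
$$\mathbf K=\mathbf H\mathbf F,\qquad \mathbf K_y=\mathbf HB_y\mathbf F,\qquad \mathbf k_a=\mathbf H\Lambda_ar_a,\qquad \mathbf k_0=\mathbf F^\top\nu_1 .$$
The entries $\mathbf K[u,w]$ and $\mathbf K_y[u,w]$ are the probabilities of $uw$ and $uyw$. The entry $\mathbf k_a[u]$ is the mean of the indicator that $u$ is followed by action $a$, multiplied by that action's reward. We estimate these by averaging over episodes and starting times in $I$. For $\mathbf k_0$ we use starting time $1$ only.

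---

**Algorithm 1** Spectral OPE for Confounded POMDPs

1. Let $U,V$ contain the top $d$ left and right singular vectors of $\widehat{\mathbf K}$. Set $\widehat C_y=U^\top\widehat{\mathbf K}_yV(U^\top\widehat{\mathbf K}V)^{-1}$.
2. Let $\widehat X$ contain the eigenvectors of $\widehat C_{1,1}(\sum_o\widehat C_{o,1})^{-1}$, scaled so that $\widehat X\mathbf 1=U^\top\widehat{\mathbf K}[\cdot,\emptyset]$.
3. Set $\widehat B_y=\widehat X^{-1}\widehat C_y\widehat X$, $\widehat M_a=\sum_o\widehat B_{o,a}$ and $\widehat\Lambda_a=\operatorname{diag}(\widehat M_a\mathbf 1)$. Then set
$$\widehat P_a=\widehat\Lambda_a^{-1}\widehat M_a,\qquad \widehat{\mathcal T}(o\mid\cdot)=\sum_a\widehat B_{o,a}\mathbf 1,$$
$$\widehat r_a=\widehat\Lambda_a^{-1}\widehat X^{-1}U^\top\widehat{\mathbf k}_a,\qquad \widehat\nu_1^\top=\widehat{\mathbf k}_0^\top V(U^\top\widehat{\mathbf K}V)^{-1}\widehat X .$$
4. Project the distributions onto their simplices and the mean rewards onto $[-1,1]$.

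**Output:** the value $\widehat{\mathcal V}(\pi)$ in the fitted POMDP, or $0$ if a step is undefined over the reals.

---

## 5 Theoretical Results

**Theorem 2** (Upper bound). *Under Assumptions 1 and 2, let $T\ge2\lceil\ell\rceil+5$. For every base instance, with probability at least $1-1/d$,*
$$\sup_{\pi}|\widehat{\mathcal V}(\pi)-\mathcal V(\pi)|\le(d\,\Gamma^C)^\ell\frac T{\sqrt n},\qquad 
\sup_{\pi\text{ memoryless}}|\widehat{\mathcal V}(\pi)-\mathcal V(\pi)|\le(d\,\Gamma^C)^\ell\sqrt{\frac Tn}.$$

The first supremum covers all history-dependent policies. Hence an optimal policy of the fitted model has suboptimality at most twice that bound. The prefactor does not depend on $T$, unlike the factor $(|\mathcal O||\mathcal A|)^{T/2}$ of Kuang et al. The settings are not nested, since they allow time-varying kernels and do not smooth.

**Theorem 3** (Lower bound). *Under Assumption 1, let $T\ge2$ and let $\pi$ always play action $1$. Suppose that*
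$$T\le2\ell-5\log\log d\qquad\text{or}\qquad nT\le d^{\,2\ell-6\log\log d}.$$
*For every estimator $\widetilde{\mathcal V}$, there is a base instance with $\pi^b\ge1/(2|\mathcal A|)$ on which*
$$\mathbb P\big(|\widetilde{\mathcal V}-\mathcal V(\pi)|\ge cT\big)\ge2/5 .$$
*This holds even if the estimator is given $\mathcal T$, $\pi^b$, $\nu_1$ and the reward laws.*

The first condition allows any number of episodes. Combining the theorems answers **Q2** and **Q3**.

**Corollary 1** (Sharp thresholds). *Under Assumptions 1 and 2, fix $\rho$, $\beta\le1/(2|\mathcal A|)$ and $\eta>0$. Let $T\ge2$ and $d\to\infty$.*

*(a) If $T\ge(2+\eta)\ell$ and $nT\ge d^{(2+\eta)\ell}$, Algorithm 1 evaluates all memoryless policies with error $o(T)$ and probability tending to one, uniformly over base instances.*

*(b) If $T\le(2-\eta)\ell$ or $nT\le d^{(2-\eta)\ell}$, every estimator has error at least $cT$ for a constant policy, with probability at least $2/5$, on some base instance.*

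The exponent $\ell/2$ in (1) is therefore optimal to leading order: improving it by a constant factor would, through the proof of Theorem 2, contradict Theorem 3. This answers **Q1**. Window matrices can be far worse conditioned than matrices with independent entries, because each additional symbol can cost a factor $d^{-1/2}$.

The growth in $d$ is caused by confounding. If a known $\pi^b$ ignores the state, one can use importance weights from the last $j$ steps, as in Hu and Wager (2023). For memoryless targets, the bias is at most $2T(1-\rho/2)^{j-1}$ and the standard deviation is at most $T\beta^{-j/2}/\sqrt n$. Neither depends on $d$.

## 6 Conclusion

In smoothed, time-homogeneous POMDPs with overlap, longer episodes can substitute for rich proxies. For fixed alphabets, smoothing level and overlap, the price is a horizon of $(2+o(1))\ell$ and $d^{(2+o(1))\ell}$ logged steps. These results concern large $d$, and the constants are not optimized. Time-varying kernels, growing alphabets, and the sharp exponent for polynomially small $\rho$ are not settled here.

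## References

- Bennett, A. and Kallus, N. (2024). Proximal reinforcement learning. *Operations Research*.
- Bhaskara, A., Chen, A., Perreault, A. and Vijayaraghavan, A. (2019). Smoothed analysis in unsupervised learning via decoupling. arXiv:1811.12361.
- Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. AMS*.
- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- Hsu, D., Kakade, S. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *JCSS*.
- Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.*
- Huang, Q., Ge, R., Kakade, S. and Dahleh, M. (2016). Minimal realization problems for hidden Markov models. arXiv:1411.3698.
- Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
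- Kuang, Q., Wang, J., Zhou, F. and Qi, Z. (2025). Breaking the order barrier: Off-policy evaluation for confounded POMDPs. *NeurIPS*.
- Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*.
- Lu, M., Min, Y., Wang, Z. and Yang, Z. (2023). Pessimism in the face of confounders. arXiv:2205.13589.
- Luo, Y. et al. (2026). Revealing after overwriting. arXiv:2610.05063.
- Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
- Mossel, E. and Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*
- Nair, Y. and Jiang, N. (2021). A spectral approach to off-policy evaluation for POMDPs. arXiv:2109.10502.
- Sharan, V., Kakade, S., Liang, P. and Valiant, G. (2017). Learning overcomplete HMMs. arXiv:1711.02309.
- Shi, C., Uehara, M., Huang, J. and Jiang, N. (2022). A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. *ICML*.
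- Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *JACM*.
- Tennenholtz, G., Mannor, S. and Shalit, U. (2020). Off-policy evaluation in partially observable environments. *AAAI*.
- Tikhomirov, K. (2016). The smallest singular value of random rectangular matrices with no moment assumptions on entries. *Israel J. Math.*
- Zhang, J., Amin, S., Zhang, J. and Jaillet, P. (2026). From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575.
- Zhang, Y. and Jiang, N. (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. arXiv:2503.01134.

---

Appendices A, B and C prove Theorems 1, 2 and 3. Appendix D lists standard facts.

Let $\Omega$ be the intersection of the conditioning events in Assumption 1. For unconditioned Gaussians, $\mathbb P(\Omega^c)\le Cd^{-4}$, so we may add or remove the conditioning at that cost. We write
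$$P_a=(1-\rho)\bar P_a+\tfrac\rho d\mathbf 1\mathbf 1^\top+\tau G_a\Pi,\qquad \tau=\rho\gamma/d,$$
where the $G_a$ are independent standard Gaussian matrices.

## A Proof of Theorem 1

### A.1 Spread of the emissions

Write $\mathcal T_s=\mathcal T(\cdot\mid s)$, and let $\kappa=c\rho\gamma$ for a small constant $c$.

**Lemma 1.** *With probability at least $1-e^{-cd}$, for every matrix $Z$ with $|\mathcal O|$ columns, fewer than $d/20$ states satisfy $\|Z\mathcal T_s\|<\kappa\|Z\|_F$.*

*Proof.* Fix a unit vector $z$. If $\|\Pi z\|\le1/(4\sqrt{|\mathcal O|})$, then $|z^\top\mathcal T_s|\ge1/(2\sqrt{|\mathcal O|})$ because $\mathcal T_s$ is a probability vector. Otherwise $z^\top\mathcal T_s$ has density at most $C/(\rho\gamma)$. In both cases $\mathbb P(|z^\top\mathcal T_s|\le3\kappa)\le1/80$.

Apply Hoeffding's inequality on a $\kappa$-net of the sphere, which has at most $d^C$ points. With the stated probability, every unit $z$ has at most $d/40$ states with $|z^\top\mathcal T_s|\le2\kappa$. Thus $(z^\top\mathcal T_s)^2$ averages at least $2\kappa^2$ over any set of at least $d/20$ states. Sum this bound over the rows of $Z$. ∎

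### A.2 One step of expansion

The next bound does not depend on the mean $\bar X$. This is why the base transitions do not affect the exponent. See Tikhomirov (2016) for mean-independent bounds with independent entries.

**Lemma 2.** *Fix emissions satisfying Lemma 1. Let $X=\bar X+\Pi\Xi\in\mathbb R^{d\times k}$, where $k\le|\mathcal A|d$, $\bar X$ is fixed and $\Xi$ is standard Gaussian. Let $Y$ consist of $k'$ specified columns of $[E_oX]_{o\in\mathcal O}$. If $W$ is a subspace with $\dim W+k'\le3d/4$, then with probability at least $1-2e^{-d/2}$,*
$$\sigma_{\min}(\Pi_W^\perp Y)\ge c\kappa^7\sqrt d .$$

*Proof.* Write $\Pi_W^\perp Y=\bar Y+Y_0$, with $\bar Y$ its mean. Since $\sum_oE_o^2\preceq I$, Lemma 7 gives $\|Y_0\|\le\|\Xi\|\le C_0\sqrt d$ except with probability $e^{-d/2}$.

Fix a unit $z\in\mathbb R^{k'}$ and pad it with zeros to a $k\times|\mathcal O|$ matrix $Z$. Let $W'$ be spanned by $W$, the vectors $E_o\mathbf 1$, and the $e_s$ with $\|Z\mathcal T_s\|<\kappa$. Its complement has dimension at least $k'+d/6$. For $v\perp W'$,
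$$\operatorname{Var}(v^\top Yz)=\sum_sv_s^2\|Z\mathcal T_s\|^2\ge\kappa^2\|v\|^2 .$$
Bounding the Gaussian density on this complement gives, for $t\le c\kappa$,
$$\mathbb P\big(\|\Pi_W^\perp Yz\|\le2t\sqrt d\big)\le(Ct/\kappa)^{k'+d/6}.\tag{3}$$

Define the norm $\|z\|_*=\max\{\|z\|,\|\bar Yz\|/(2C_0\sqrt d)\}$, and suppose $\|Y_0\|\le C_0\sqrt d$. Then $\|\Pi_W^\perp Yz\|\le3C_0\sqrt d\,\|z\|_*$ for all $z$. Moreover, a unit $z$ with $\|\Pi_W^\perp Yz\|<t\sqrt d$ must have $\|z\|_*=1$.

The set $\{\|z\|=\|z\|_*=1\}$ has a $t/(3C_0)$-net in $\|\cdot\|_*$ of size at most $(9C_0/t)^{k'}$. If such a $z$ exists, the event in (3) occurs at a net point. This has probability at most $(C/\kappa)^d(Ct/\kappa)^{d/6}$, which is at most $e^{-d}$ for $t=c\kappa^7$. ∎

### A.3 Iterating the expansion

We treat the three matrices together, with the following choices.

| Matrix | $N_a$ | $v_0$ | $W_0$ |
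|---|---|---|---|
| $\mathbf F$ | $M_a$ | $\mathbf 1$ | $\operatorname{span}(\mathbf 1)$ |
| $\mathbf H(\nu_1)$ | $M_a^\top$ | $\nu_1$ | $\{0\}$ |
| $\mathbf H(\nu_{t_0})$ | $M_a^\top$ | $\nu_{t_0}$ | $\operatorname{span}(\nu_1,\dots,\nu_{t_0-1})$ |

**Start.** Reveal every $N_a$ on $W_0$. In the third case this is done sequentially through $\nu_{t+1}=\sum_aN_a\nu_t$, and it determines $v_0$. Put $V_0=E_1v_0$.

With probability $1-Cd^{-2}$, the distance from $V_0$ to $W_0$ is at least $\alpha_0=d^{-C}$. In the second case this follows from $E_1\succeq\rho I/(2|\mathcal O|)$. In the other cases, $v_0$ and $W_0$ are independent of the emissions, and $v_0\ge\rho/(2d)$ entrywise on $\Omega$. The component of $V_0$ along a unit normal to $W_0$ is then Gaussian with standard deviation at least $d^{-C}$.

Now fix emissions satisfying Lemma 1.

**Fresh noise.** Suppose the $N_a$ have been revealed adaptively on $W\supseteq W_0$, and a known matrix $V$ satisfies $\sigma_{\min}(\Pi_W^\perp V)\ge\alpha$. We claim that, conditionally,
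$$[N_aV]_{a\in\mathcal A}\ \overset{\text{law}}=\ \bar X+\beta\tau\alpha\,\Pi\Xi,\tag{4}$$
where $\Xi$ is standard Gaussian and independent of $\bar X$.

By Lemma 6, the unrevealed noise is $\tau\Lambda_aG_a'\Pi_W^\perp V$ in the first case. In the others it is $\tau\Pi G_a'\Pi_{\Lambda_aW}^\perp\Lambda_aV$. Here the $G_a'$ are fresh and independent. We have $\Lambda_a\succeq\beta I$ and $\operatorname{dist}(\Lambda_aVz,\Lambda_aW)\ge\beta\alpha\|z\|$. So in every case the covariance dominates that of $\beta\tau\alpha\Pi\Xi$, which proves (4).

**Growth.** Let $J=\lceil\ell\rceil$ and $k_j=\lceil m^{j-J}d/2\rceil$. Then $k_0=1$ and $k_{j+1}\le mk_j$. Since $m\ge4$, also $\dim W_0+\sum_{j\le J}k_j\le3d/4$.

Set $W_{j+1}=W_j+\operatorname{span}V_j$, and let $V_{j+1}$ be the first $k_{j+1}$ columns of $[E_oN_aV_j]_{o,a}$. The space $W_{j+1}$ is known before the $N_aV_j$ are revealed. By (4) and Lemma 2, except with probability $2Je^{-d/2}$, all $j\le J$ satisfy $\sigma_{\min}(\Pi_{W_j}^\perp V_j)\ge\alpha_j$, where
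$$\alpha_{j+1}=c\kappa^7\beta\tau\sqrt d\,\alpha_j\ge d^{-1/2}\Gamma^{-9}\alpha_j .$$

**Last step.** Let $Z$ consist of $d-1$ columns of $[N_1V_J,N_2V_J]$, and apply (4). A unit vector $z$ orthogonal to a nonzero nonnegative vector satisfies
$$\|\Pi z\|\ge d^{-1/2},\tag{5}$$
by Bessel's inequality applied to $\mathbf 1/\sqrt d$. For each column of $Z$, take $z$ normal to $v_0$ and the other columns. By (5), the column lies at distance at least $\beta\tau\alpha_Jd^{-7/2}$ from their span, except with probability $d^{-3}$. Hence, for all scalars $b_0$ and vectors $b$,
$$\|b_0v_0+Zb\|\ge d^{-C}\alpha_J\|b\|_\infty .$$
On $\Omega$ the entries of $Z$ lie in $[0,1]$, so the left side is also at least $d^{-1/2}|b_0|-d^2\|b\|_\infty$. Together these give $\sigma_d([v_0,Z])\ge d^{-C}\alpha_J$.

In the last two cases, the columns of $[v_0,Z]$ are rows of $\mathbf H(v_0)$. In the first, they are sums of disjoint groups of at most $m$ columns of $\mathbf F$, because $M_a=\sum_oB_{o,a}$ and $E_1\mathbf 1=\sum_aB_{1,a}\mathbf 1$. Since $\Gamma^\ell\ge d$, polynomial factors are absorbed, and (1) follows.

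Finally, (5) shows that each row of $P_1$ lies at distance at least $\tau d^{-7/2}$ from the span of the others, except with probability $Cd^{-3}$. Each difference $\mathcal T(1\mid s)-\mathcal T(1\mid s')$ has density at most $C/(\rho\gamma)$. Union bounds give (2). ∎

## B Proof of Theorem 2

Fix a model satisfying (1) and (2).

### B.1 Moment errors

Every transition probability is at least $\rho/(2d)$, so the logged state chain contracts $\ell_1$ distances by $1-\rho/2$. For $T\ge d$ this gives $\|\bar\nu-\nu_{t_0}\|_1\le e^{-c\sqrt d}$. Also $\|\mathbf H(\nu)-\mathbf H(\nu')\|\le(L+1)\|\nu-\nu'\|_1$, while the bound in (1) is $e^{-O(\log^2d)}$. For either choice of $I$, therefore,
$$\sigma_d(\mathbf H),\ \sigma_d(\mathbf F)\ge\varsigma:=(d\,\Gamma^C)^{-\ell/2}.$$

Window statistics that start $j>2L$ steps apart have covariance at most $2(1-\rho/2)^{j-2L-1}$ in absolute value. Moreover, $|I|\ge T/d$. Thus the entries of $\widehat{\mathbf K},\widehat{\mathbf K}_y,\widehat{\mathbf k}_a$ are unbiased with variance at most $d^C/(nT)$. By Markov's inequality, with probability $1-d^{-2}$ their Frobenius errors are at most $\epsilon=d^C/\sqrt{nT}$, and the error of $\widehat{\mathbf k}_0$ is at most $\epsilon\sqrt T$.

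### B.2 Parameter errors

Put $\delta=4\epsilon/\varsigma^2$. We may assume $\delta\le d^{-C'}$ for a large constant $C'$. Otherwise both claimed bounds exceed $2T$ once $C$ is enlarged.

Since $\mathbf K$ has rank $d$, we have $\|(I-UU^\top)\mathbf K\|\le2\epsilon$, whereas $\sigma_d(\mathbf K)\ge\varsigma^2$. So $U^\top$ shrinks vectors in the range of $\mathbf H$ by at most a factor of two. The same argument applies to $V$. Hence $X=U^\top\mathbf H$ and $Y=\mathbf FV$ have inverses of norm at most $2/\varsigma$, and
$$U^\top\widehat{\mathbf K}V=X(I+\mathcal E)Y,\qquad U^\top\widehat{\mathbf K}_yV=X(B_y+\mathcal E_y)Y,\qquad \|\mathcal E\|,\|\mathcal E_y\|\le\delta .$$
Thus $\widehat C_y=X\widetilde B_yX^{-1}$, where $\widetilde B_y=(B_y+\mathcal E_y)(I+\mathcal E)^{-1}$.

Write $\widehat X=X\widetilde X$. Then $\widetilde X\mathbf 1=\mathbf 1+O(\delta)$, and the columns of $\widetilde X$ are eigenvectors of
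$$\widetilde B_{1,1}\Big(\sum_o\widetilde B_{o,1}\Big)^{-1}=E_1+O(d^C\delta),$$
where we used (2). By the gap in (2) and Gershgorin's theorem, this matrix has one simple real eigenvalue near each diagonal entry of $E_1$. The eigenvalue equation places the corresponding unit eigenvector within $d^C\delta$ of $\pm e_s$. After relabeling the states, the scaling condition gives $\widetilde X=I+O(d^C\delta)$.

The ill-conditioned matrix $X$ cancels from the outputs:
$$\widehat B_y=\widetilde X^{-1}\widetilde B_y\widetilde X,\qquad \widehat\Lambda_a\widehat r_a=\widetilde X^{-1}(\Lambda_ar_a+O(\delta)),$$
$$\widehat\nu_1^\top=(\nu_1+O(\delta\sqrt T))^\top(I+\mathcal E)^{-1}\widetilde X .$$
Since $\beta\ge d^{-1/2}$, the kernels and mean rewards have error at most $d^C\delta$. The initial law has error at most $d^C\delta\sqrt T$. Projection does not increase these errors.

### B.3 Value errors

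Replacing $\nu_1$ and $r$ by their estimates changes any value by at most $d^C\delta T^{3/2}$. The true kernel entries are at least $d^{-C}$, so each fitted row has KL divergence at most $d^C\delta^2$ from the true row. By the chain rule and Pinsker's inequality, replacing the kernels changes any policy's trajectory law by at most $d^C\delta\sqrt T$ in total variation. The total value error is at most
$$d^C\delta T^{3/2}\le(d\,\Gamma^C)^\ell\,T/\sqrt n .$$

Under a memoryless policy, the true state process is Markov and contracts by $1-\rho/2$. Its fitted marginal at time $t$ therefore has error at most $d^C\delta\,[1/\rho+\sqrt T(1-\rho/2)^{t-1}]$. Summing over $t$ bounds the value error by $d^C\delta T\le(d\,\Gamma^C)^\ell\sqrt{T/n}$. ∎

## C Proof of Theorem 3

We choose a random base instance and couple two smoothed models with different values and nearly identical data laws. All limits are as $d\to\infty$, uniformly in $\rho$ and $T$.

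### C.1 Construction

**Emissions and behavior policy.** Take uniform base emissions. Then $\mathcal T_s$ is an affine function of a standard Gaussian vector $\chi_s\in\mathbb R^{|\mathcal O|-1}$. Draw $x_s$ independently and uniformly from $[1/4,1/2]$. Set $\pi^b(1\mid s)=x_s$, and divide the remaining mass equally among the other actions.

Put $D_{o,a}=E_o\Lambda_a$. Let $\psi_1,\dots,\psi_q$ be the monomials of degree at most $8$ in $(x,\chi)$, and let $\Psi_i=\operatorname{diag}(\psi_i(x_s,\chi_s))$. Any product of four matrices from $\{I,E_o,D_{o,a}\}$ lies in the span of the $\Psi_i$.

**States and rewards.** Two states, labeled $+$ and $-$, give rewards $+1$ and $-1$. All other states give reward $0$. Among these, choose a set $\mathcal B$ of $b=q+1$ *heavy* states, with uniform law $u_{\mathcal B}$. Call the rest *light*.

**Transitions.** Independently draw a vector $h$ with independent coordinates:

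- $h_\pm=0$;
- $h_s$ is uniform on $[-1/50,1/50]$ for heavy $s$;
- $h_s\sim N(0,(\log d)^{-2})$ for light $s$.

Put $f=\Lambda_1^{-1}h$ and
$$\bar P(\cdot\mid s,a)=\tfrac13(u_{\mathcal B}+e_++e_-)+\mathbb 1\{a=1\}f_s(e_+-e_-).$$
Define
$$\mu=\tfrac{1-\rho}3(u_{\mathcal B}+e_++e_-)+\tfrac\rho d\mathbf 1,\qquad g=(1-\rho)(e_+-e_-),$$
and take $\nu_1=\mu$. The smoothed transitions are
$$P_a=\mathsf R_a\mathsf L^\top+\Delta_a,\qquad \mathsf R_a=[\mathbf 1,\ \mathbb 1\{a=1\}f],\quad \mathsf L=[\mu,g],\quad \Delta_a=\tau G_a\Pi .\tag{6}$$

Call a model *regular* if $\Omega$ holds, all $\|G_a\|\le3\sqrt d$, $|h_s|\le1/25$ on heavy states, and $|h_s|\le2/\sqrt{\log d}$ on light states. This has probability $1-o(1)$. A regular model has a valid base instance, $\|f\|_\infty\le1/6$, and
$$\tfrac12\mu\le P(\cdot\mid s,a)\le\tfrac32\mu,\qquad \|\Delta_a\|\le\lambda:=3\rho\gamma/\sqrt d .\tag{7}$$

Under $\pi$, we have $\mathbb ER_1=0$ and $\mathbb ER_{t+1}=2(1-\rho)\mathbb Ef_{S_t}+O(1/d)$. Each heavy state has probability $(1-\rho)/(3b)+O(1/d)$ at every step. Hence, in a regular model,
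$$\mathcal V(\pi)=\frac{2(1-\rho)^2(T-1)}{3b}\sum_{s\in\mathcal B}\frac{h_s}{x_s}+o(T).\tag{8}$$

**The hidden direction.** The functions $\psi_1,\dots,\psi_q,1/x$ are analytic and linearly independent. Their evaluation matrix at the $b$ heavy states is therefore almost surely invertible. So there is a unit vector $\zeta$ supported on $\mathcal B$ with
$$u_{\mathcal B}^\top\Psi_i\zeta=0\ \text{ for all }i,\qquad \sum_s\zeta_s/x_s>0 .\tag{9}$$
The law of the last sum depends on neither $d$ nor $\rho$. It therefore exceeds a constant $c_0>0$ with probability at least $0.95$.

Let $\varepsilon=1/(500\sqrt b)$. We compare the model $\mathcal M$ built from $h$ with the model $\mathcal M'$ built from $h+\varepsilon\zeta$. The latter is also regular with probability $1-o(1)$. The direction $\zeta$ is used only in the analysis; the base instance of $\mathcal M$ is independent of the smoothing.

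### C.2 Reduction to a Gram matrix

For a logged symbol $y=(o,a,r)$, let $D_y$ be $D_{o,a}$ with zeros at the states whose reward is not $r$. For a nonempty word of such symbols, define its *block*
$$\Theta(y_1\cdots y_j)=\mathsf L^\top D_{y_1}\Delta_{a_1}D_{y_2}\cdots\Delta_{a_{j-1}}D_{y_j}\mathsf R_{a_j}\in\mathbb R^{2\times2}.$$
Set
$$k_0=\lfloor\log_m(d/\log^3d)\rfloor,\qquad k=2k_0+1\ge2\ell-5\log\log d .$$

**Lemma 3.** *There are at most $Cm^{k_0}$ independent standard Gaussian vectors $\xi_j$, independent of $(x,\chi,h)$, with the following property. Let $\mathcal L=\operatorname{span}\{\Psi_i\mathbf 1,\Psi_i\xi_j\}$, with orthogonal projector $\mathsf P$. Given $(x,\chi,h)$, the blocks of length at most $k$ have the joint law of a fixed function of $(x,\chi,\xi)$ and*
$$\mathsf Ph,\qquad (u_{\mathcal B}^\top\Psi_ih)_i,\qquad (h^\top\Psi_ih)_i .\tag{10}$$

*Proof.* Each $D_y$ equals $D_{o,a}$ multiplied by one of $e_+e_+^\top$, $e_-e_-^\top$ or $I-e_+e_+^\top-e_-e_-^\top$. Put $N_{o,a}=D_{o,a}\Delta_a$, and let $N_w$ denote products along words over $\mathcal O\times\mathcal A$. Expand each $D_y$ and use $D_{o,1}f=E_oh$. The blocks become polynomials, with coefficients known from $(x,\chi)$, in the numbers
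$$u^\top N_wv,\qquad |w|\le2k_0,\quad u\in\{\mathbf 1,u_{\mathcal B},e_\pm\},\quad v\in\{D_{o,a}\mathbf 1,E_oh,e_\pm\}.$$
Splitting $w$ in the middle expresses each number as an inner product of some $N_{w_1}^\top u$ and $N_{w_2}v$, with $|w_1|,|w_2|\le k_0$. Computing all these vectors takes at most $Cm^{k_0}$ queries to the $G_a$ and $G_a^\top$.

First compute the vectors $N_{w_2}v$. Orthonormalize the queries to each $G_a$. By Lemma 6, each new direction can be answered by a fresh $\xi_j$. Let $Q_a$ collect these directions and $\Xi_a$ their answers. The columns of $Q_a$ lie in the span of $\mathbf 1$, the starting vectors $v$, and the $D_{o,a'}\xi_j$.

Next compute the vectors $N_{w_1}^\top u$. By Lemma 6, we may use
$$G_a^\top p=Q_a\Xi_a^\top p+(I-Q_aQ_a^\top)G_a'^\top p$$
with a fresh $G_a'$. Answer its orthonormalized queries with further $\xi_j$. The results lie in the span of the $Q_a$ and the $\xi_j$. The next query is obtained by applying $\Pi$ and one matrix $D_{o,a}$.

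Every vector in both phases is thus a linear combination of the vectors $DD'z$, where
$$D,D'\in\{I,E_o,D_{o,a}\},\qquad z\in\{\mathbf 1,u_{\mathcal B},e_\pm,h,\xi_j\}.$$
All coefficients are computed from inner products. The output is therefore a function of the Gram matrix of this family. Since $h_\pm=0$, that matrix involves $h$ only through (10). ∎

### C.3 Masking by the light states

**Lemma 4.** *Given $(x,\chi,\xi,h_{\mathcal B})$, the total variation distance between the laws of (10) at $h$ and at $h+\varepsilon\zeta$ tends to zero in expectation.*

*Proof.* **Linear statistics.** The spanning matrix of $\mathcal L$ has i.i.d. rows, so $\mathbb E\mathsf P_{ss}=\mathbb E\dim\mathcal L/d\le C/\log^3d$. Only $b+2$ states are not light. Hence
$$\omega^2:=\sum_{s\text{ not light}}\mathsf P_{ss}=O_P(\log^{-3}d).$$
When $\omega\le1/2$, every $z\in\mathcal L$ satisfies $|\zeta^\top z|\le\omega\|z\|\le2\omega\|z_{\rm light}\|$. By duality, there is a vector $\zeta'$ supported on the light states such that
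$$\|\zeta'\|\le2\omega,\qquad v:=\varepsilon\zeta+\zeta'\perp\mathcal L .$$
Shifting the light Gaussians by $\zeta'$ costs at most $\|\zeta'\|\log d=o_P(1)$ in total variation. It therefore suffices to compare $h$ with $h+v$. By (9), their first two statistics in (10) coincide.

**Quadratic statistics.** These differ by $2v^\top\Psi_ih+v^\top\Psi_iv$. This is $O_P(\log^Cd)$, because $\|\Psi_i\|=O_P(\log^Cd)$ and $v$ is independent of the light coordinates of $h$.

Condition also on $\mathsf Ph$ and all $v^\top\Psi_ih$. The difference is now deterministic. Moreover, $h=h^0+z/\log d$, where $h^0$ is fixed and $z$ is standard Gaussian on a subspace $\mathcal N$ of codimension $o(d)$. Put
$$\mathbf Q=\frac{\log^2d}{\sqrt d}\,(h^\top\Psi_ih)_{i\le q}.$$
It remains to show that an $o(1)$ translation barely changes the conditional law of $\mathbf Q$.

For $t\in\mathbb R^q$, let $\Psi_t=\sum_it_i\Psi_i$. Apply the law of large numbers to the finitely many relevant moments. With probability $1-o(1)$, simultaneously for all $t$,
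$$d^{-1}\operatorname{tr}\Psi_t^2\ge c\|t\|^2,\qquad d^{-1}\operatorname{tr}\Psi_t^4\le C\|t\|^4 .$$
By the Paley–Zygmund inequality, $\Psi_t$ has at least $cd$ eigenvalues of modulus at least $c\|t\|$. By interlacing, so does its compression to $\mathcal N$, with a smaller $c$. If $\lambda_j$ are the eigenvalues of the compression, the Gaussian integral gives
$$|\mathbb Ee^{\mathrm it^\top\mathbf Q}|\le\prod_j(1+4\lambda_j^2/d)^{-1/4}\le(1+c\|t\|^2/d)^{-cd}.$$
Linear terms in $z$ only decrease this modulus. Fourier inversion now shows that $\mathbf Q$ has a $C$-Lipschitz density.

Its conditional variance $\mathbb E\|\mathbf Q-\mathbb E\mathbf Q\|^2$ is $O_P(1)$. Indeed, by the law of total variance, its average over the additional conditioning is at most $2d^{-1}\sum_i\operatorname{tr}\Psi_i^2$. Split the total variation integral at radius $R\ge2$ around the mean. A translation of size $\delta\le1$ then costs at most $CR^q\delta+O_P(R^{-2})$. Let $\delta\to0$ and then $R\to\infty$. Total variation is bounded, so convergence in probability gives convergence in expectation. ∎

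### C.4 From blocks to data

**Lemma 5.** *Suppose two regular models have the same blocks up to length $k$. Their data laws coincide if $T\le k$. For every $T$, their KL divergence is at most $CnT\,d^{4-k}$.*

*Proof.* Define $\Phi(w)$ like $\Theta(w)$, with $P_a$ in place of $\Delta_a$, and set $\Phi(\emptyset)=I$. Then $p(w)=\Phi(w)_{11}$ is the probability that an episode begins with $w$.

By (6), $\Phi(w)$ is the sum of $\Theta(w_1)\cdots\Theta(w_i)$ over all divisions of $w$ into consecutive nonempty words. This proves the first claim. With primes denoting the second model, telescoping gives
$$\Phi(w)-\Phi'(w)=\sum_{w=uzv,\ |z|>k}\Phi(u)\,[\Theta(z)-\Theta'(z)]\,\Phi'(v).\tag{11}$$
We use three bounds, valid in both models.

- The entries of $\Phi(u)$ have modulus at most $3p(u)$, since $|g|\le3\mu$ and $|f|\le\mathbf 1$.
- The entries of $\Theta(z)$ have modulus at most $2\sqrt d\,\lambda^{|z|-1}$, by (7).
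- The state law after any prefix dominates $\mu/2$. So each symbol has conditional probability at least $q_0=1/(48m)$, and $p(uzv)\ge\frac12p(u)q_0^{|z|}p(v)$.

For large $d$, we have $\lambda/q_0\le d^{-1/2}$. Induct on $|w|\le d$, using $p'(v)\le2p(v)$ for shorter words. Equation (11) gives
$$\left|\frac{p'(w)}{p(w)}-1\right|\le C|w|\sqrt d\sum_{j>k}\lambda^{j-1}q_0^{-j}\le\theta:=d^{2-k/2}.$$
Since $\theta=o(1)$, the induction closes. For $t\le d$, the two conditional laws of the $t$-th symbol given its past thus have ratios $1+O(\theta)$.

For $t>d$, note from (7) that multiplying a positive row vector by $D_yP_a$ sends it into a set of projective diameter at most $\log9$. By Lemma 8, each such step contracts projective distance by $1/2$. Restarting the filter from $\mu$ and using only the last $d-1$ symbols therefore changes its predictions by a factor $1+O(2^{-d})$. Hence the ratios are $1+O(\theta)$ at all times.

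Each step contributes at most $C\theta^2$ to the KL divergence, and the chain rule finishes the proof. ∎

### C.5 Completing the proof

By Lemmas 3 and 4, we can couple $\mathcal M$ and $\mathcal M'$ so that they share $(x,\chi)$, their heavy coordinates differ by $\varepsilon\zeta$, and their blocks agree up to length $k$ with probability $1-o(1)$. They then share $\mathcal T$, $\pi^b$, $\nu_1$ and the rewards.

Under the first hypothesis of the theorem, $T\le k$. Under the second, $nT\,d^{4-k}\le d^{4-\log\log d}\to0$. In either case, Lemma 5 and Pinsker's inequality let us couple the datasets to agree with probability $1-o(1)$. A randomized estimator can use the same seed in both models.

By (8) and (9), the two values differ by more than $2cT$ with probability at least $0.95-o(1)$. Let $p_{\rm err}$ and $p_{\rm err}'$ be the probabilities of an error of at least $cT$ in the two models. Then
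$$p_{\rm err}+p_{\rm err}'\ge0.95-o(1).$$

The laws of $\mathcal M$ and $\mathcal M'$ differ only by a translation of the uniform heavy coordinates. Their total variation distance is at most $25\varepsilon\|\zeta\|_1\le0.05$. Hence $p_{\rm err}\ge0.45-o(1)$.

Finally, the base instance of $\mathcal M$ is independent of the smoothing and is valid with probability $1-o(1)$. So some fixed valid base instance has error probability at least $2/5$. ∎

## D Additional Lemmas

**Lemma 6** (Gaussian conditioning; see Bolthausen, 2014). *Let $G$ be a standard Gaussian matrix. Let $q_1,q_2,\dots$ be orthonormal, with each $q_j$ determined by $Gq_1,\dots,Gq_{j-1}$ and independent randomness. Given the past, $Gq_j$ is standard Gaussian. Given the first $j$ queries and answers, with $Q=[q_1,\dots,q_j]$, the matrix $G$ has the law of $(GQ)Q^\top+G'(I-QQ^\top)$ for a fresh standard Gaussian $G'$. The same holds for several independent matrices queried in any adaptive order.*

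**Lemma 7** (Gaussian norm bound). *A standard Gaussian $d\times k$ matrix has norm at most $2\sqrt d+\sqrt k$ with probability at least $1-e^{-d/2}$.*

**Lemma 8** (Birkhoff, 1957). *For positive vectors, define the projective distance $\log\max_{i,j}(u_iv_j)/(u_jv_i)$. If a linear map sends the positive vectors into a set of positive vectors of projective diameter at most $D$, it contracts this distance by the factor $\tanh(D/4)$.*
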